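# ROOT-n ENTROPY ESTIMATION IN MAXIMUM ENTROPY MODELS: THE ROLE OF THE DICTIONARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study entropy estimation when the log-density is a combination of bounded features with $\ell_1$-bounded coefficients. For an arbitrary dictionary, we characterize the shortest error bar attainable at a given density by an estimator that remains valid over the whole model. The characterization involves only the partition function. It holds for large sample sizes $n$, up to constant factors and a shift in the coefficient bound. It rests on a general theorem: for every uniformly bounded family of densities, the second-moment lower bound for goodness-of-fit testing is tight up to a constant factor in the sample size. We then consider dictionaries made of polynomially many blocks of type 2. For these, up to logarithmic factors, the worst-case error is of order $n^{-1/2}$ under every reference measure if and only if the Gaussian complexity is of order at most $n^{-1/4}$.

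***Index Terms***— Maximum entropy, entropy estimation, $m$-term approximation, second-moment method

## 1. INTRODUCTION

Behmardi, Raich and Hero [1] estimate entropy by fitting a maximum entropy density with $m$ features chosen from a dictionary. They report an error of order $\sqrt{\log n/n}$ and leave the choice of dictionary open. When features are chosen from the data, the usual error bound for such an estimator is the Gaussian complexity of the dictionary, which must then be about $n^{-1/2}$. Similar size restrictions underlie the root-$n$ results for variational and likelihood estimators in [2, 3, 4].

This requirement is not necessary. On the line, smooth integral functionals are estimable at the root-$n$ rate down to Hölder exponent $1/4$ [5, 6, 7]. Bias correction has also been developed for sparse sequences [8] and high-dimensional models [9]. These results do not tell us whether a given dictionary allows the root-$n$ rate.

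We give two answers, both for bounded features and a fixed coefficient bound. The first (Theorem 3.2) covers every dictionary and concerns the error bar at a given density. Its main ingredient is Theorem 3.1, a converse to the second-moment method of Ingster and Suslina [10]. That method is known to be tight for particular classes, such as ellipsoids [10, 11]. We know of no earlier converse for arbitrary bounded families.

The second answer (Theorem 3.4) concerns the worst-case error over all reference measures. Up to logarithms, complexity $n^{-1/4}$ is necessary for every dictionary and sufficient for the block dictionaries defined in Section 3.2.2. For example, sums of Lipschitz functions of four unknown linear forms allow nearly root-$n$ estimation in any fixed dimension, while five forms do not. All results are statistical, and we make no claim about running time.

## 2. PROBLEM FORMULATION

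Let $\mu$ be a known probability measure on $\mathcal X$. A dictionary $\Phi$ is a nonempty set of measurable functions from $\mathcal X$ to $[-1,1]$. Let $\mathcal F_L$ be the set of finite sums $\sum_j\lambda_j\phi_j$ with $\phi_j\in\Phi$ and $\|\lambda\|_1\le L$. Define

$$Z(f)=\log\int e^f d\mu,\qquad p_f=e^{f-Z(f)},\qquad H(p)=-\int p\log p\,d\mu .$$

For Lebesgue measure on the unit cube, $H$ is the differential entropy. We observe $n$ i.i.d. samples from $p_f$, with $f\in\mathcal F_L$ unknown. Estimators and tests may be randomized.

We use two measures of accuracy. The *worst-case error* $R_n$ is the infimum of the $\varepsilon$ for which some estimator satisfies $P_f(|\hat H-H(p_f)|\le\varepsilon)\ge0.9$ for all $f\in\mathcal F_L$.

An estimator with a data-dependent error bar $\hat e$ is *valid* if $P_f(|\hat H-H(p_f)|\le\hat e)\ge0.9$ for all $f\in\mathcal F_L$. The *local error* $e_n(g)$ is the infimum of the $\varepsilon$ for which some valid estimator has $P_g(\hat e\le\varepsilon)\ge0.9$. As in the benchmark of [12], that estimator may depend on $g$. Clearly $e_n(g)\le R_n$.

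Positive constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $L$. The notation $\tilde O$ hides a constant and a power of the logarithm, which may depend on $\Phi$ and $L$ but not on $\mu$. All priors are finitely supported.

## 3. SOLUTION FRAMEWORK

With $D$ denoting the Kullback–Leibler divergence, the maximum entropy approach rests on the identity

$$Z(g)-E_p[g]=H(p)+D(p\|p_g). \tag{1}$$

For fixed $g$, a sample mean estimates the left side at the root-$n$ rate. The task is to bound or estimate the divergence.

The second derivative of $Z$ along a segment is a variance, and all model densities lie in $[e^{-2L},e^{2L}]$. Hence, for $f,g\in\mathcal F_L$,

$$D(p_f\|p_g)\asymp\operatorname{Var}_\mu(f-g)\asymp 1-\int\sqrt{p_fp_g}\,d\mu. \tag{2}$$

### 3.1. Second-moment framework for the approximation error

For a prior $\pi$ on densities and independent $p,p'\sim\pi$, put

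$$\mathcal E_n(\pi)=E\Big(\int pp'\,d\mu\Big)^n=1+\sum_{k=1}^n\binom nk\big\|E_\pi(p-1)^{\otimes k}\big\|_{L^2(\mu^k)}^2 . \tag{3}$$

**Theorem 3.1** *Let $\mathcal S$ be a nonempty set of densities, all bounded by $B$, and let $n\ge1$.*

*(a) If $\mathcal E_n(\pi)\le2$ for some prior on $\mathcal S$, then for every test of $\mu$ against $\mathcal S$ with $n$ samples, the two worst-case error probabilities sum to at least $1/2$.*

*(b) Otherwise, for every $0<\delta<1$, there is a test with $Kn$ samples, $K=\lceil16e(1+B)/\delta^2\rceil$, whose error probabilities are both at most $\delta$.*

Part (a) is classical [10]. By part (b), the pairwise inner products of the densities determine the sample complexity within a factor $O(B)$. The expansion (3) is familiar from low-degree testing [13], and we use independent batches as in decoupling [14]. The obstacle is that a polynomial with a large mean may be small on most samples. The new step is to use the norms of all its partial evaluations.

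*Proof.* For (a), $\mathcal E_n(\pi)-1$ is the $\chi^2$ divergence of the mixture from $\mu^n$. Their total variation distance is therefore at most $1/2$.

For (b), consider the vectors $\big(\binom nk^{1/2}(p-1)^{\otimes k}\big)_{k=1}^n$ for $p\in\mathcal S$. By (3), their closed convex hull has distance at least one from the origin. Normalize its point of least norm. This gives kernels $t_k\in L^2(\mu^k)$, each integrating to zero in every argument, such that

$$\sum_k\|t_k\|^2=1,\qquad \sum_k\binom nk^{1/2}\langle t_k,p^{\otimes k}\rangle\ge1\quad\text{for all }p\in\mathcal S. \tag{4}$$

*The test.* For each $k$, form $k$ disjoint batches of size $b=\lfloor Kn/k\rfloor\ge Kn/(2k)$. Let $S_j$ act on the $j$th argument of a function by

$$S_jF=b^{-1/2}\sum_{X\in\text{batch }j}F(X).$$

For $A\subseteq[k]$ write $S_A=\prod_{j\in A}S_j$. Define

$$U_k=\sum_{A\subseteq[k]}\|S_At_k\|^2,$$

where the norm is the $L^2(\mu)$ norm in the remaining arguments. The test rejects if $\sum_k2^{-k}U_k>1/\delta$.

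Under $\mu$, the centering of $t_k$ gives $E\|S_At_k\|^2=\|t_k\|^2$. The test statistic thus has mean one, and rejection has probability at most $\delta$.

*Power.* Fix $p\in\mathcal S$. By (4), some $k$ has $\binom nk^{1/2}\langle t_k,p^{\otimes k}\rangle\ge2^{-k}$. Let $M_jF=\sqrt b\int Fp\,d\mu$ act on the $j$th argument, and set

$$Y_j=\sum_{A\subseteq[j]}\|S_AM_{j+1}\cdots M_kt_k\|^2,\qquad 0\le j\le k .$$

Then $Y_k=U_k$. Since $\binom nk\le(en/k)^k$, we have $Y_0=b^k\langle t_k,p^{\otimes k}\rangle^2\ge(K/8e)^k$.

Condition on the first $j-1$ batches. Regard $F=(S_AM_{j+1}\cdots M_kt_k)_{A\subseteq[j-1]}$ as a Hilbert-valued function of the $j$th argument, and put $v=\int\|F\|^2d\mu$. Then

$$Y_{j-1}=\|M_jF\|^2,\qquad Y_j=v+\|S_jF\|^2 .$$

In particular, $Y_{j-1}>0$ implies $v>0$ and $Y_j>0$. The vector $w=S_jF-M_jF$ is a normalized sum of independent centered terms, so $E\|w\|^2\le Bv$. By Cauchy–Schwarz,

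$$Y_{j-1}\le(\|S_jF\|+\|w\|)^2\le Y_j\,(1+\|w\|^2/v).$$

The conditional expectation of $Y_{j-1}/Y_j$ is therefore at most $1+B$. Iterating gives $E[Y_0/U_k]\le(1+B)^k$.

Acceptance requires $U_k\le2^k/\delta$. By Markov's inequality, this has probability at most $\delta^{-1}(16e(1+B)/K)^k\le\delta$. ∎

### 3.2. Proposed estimators

The first estimator certifies that the divergence in (1) is small. The second estimates the divergence and subtracts it.

#### 3.2.1. Certified maximum entropy estimator

For a prior on $\mathcal F_L$, formula (3) becomes

$$\mathcal E_n(\pi)=E\exp\big(n[Z(f+f')-Z(f)-Z(f')]\big).$$

Define

$$\rho_n(L)=\sup\Big\{\min_{f\in\operatorname{supp}\pi}\operatorname{Var}_\mu f:\ \pi\text{ a prior on }\mathcal F_L,\ \mathcal E_n(\pi)\le2\Big\}.$$

By (3), $\rho_n$ is nonincreasing in $n$. Noninteger subscripts are rounded down.

**Theorem 3.2** *Let $\Phi$ and $\mu$ be arbitrary. Let $g\in\mathcal F_\ell$ with $0\le\ell\le L$, and put $\sigma^2=\operatorname{Var}_\mu g$. If $\sigma=0$ or $n\sigma^2\ge1$, then*

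$$c\Big(\frac{\sigma}{\sqrt n}+\rho_{Cn}(L-\ell)\Big)\le e_n(g)\le C\Big(\frac{\sigma}{\sqrt n}+\rho_{cn}(L+\ell)\Big).$$

The first term is the sampling error. The second is the largest approximation error that the dictionary can conceal from $n$ samples.

*Proof.* *Upper bound.* Put $n'=\lfloor cn\rfloor$, $\rho=\rho_{n'}(L+\ell)$ and

$$\mathcal S=\{p_u: u\in\mathcal F_{L+\ell},\ \operatorname{Var}_\mu u>\rho\}.$$

If $\mathcal S$ is empty, as it is when $n'=0$, use the test that always accepts. Otherwise, every prior on $\mathcal S$ has $\mathcal E_{n'}>2$, so Theorem 3.1(b) applies with $B=e^{4L}$ and $\delta=0.01$.

Keep each observation $X$ with probability $e^{-g(X)-L}$. The kept points are i.i.d. from $p_{f-g}$. For small $c$, at least $Kn'$ are kept with probability at least $0.99$. Run the test on them, rejecting if there are too few. Report

$$\hat H_1=Z(g)-\frac1n\sum_i g(X_i),\qquad \hat e=\begin{cases}C(\sigma/\sqrt n+\rho)&\text{on acceptance},\\ 4L&\text{on rejection}.\end{cases}$$

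The bar $4L$ always covers $H(p_f)$. If $\operatorname{Var}_\mu(f-g)>\rho$, acceptance has probability at most $0.01$. Otherwise (1), (2) and Chebyshev's inequality show that the first bar covers with probability at least $0.99$. The estimator is therefore valid. At $f=g$ the test accepts with probability at least $0.98$.

*Lower bound.* Take a valid estimator with $P_g(\hat e\le\varepsilon)\ge0.9$. The event $A=\{|\hat H-H(p_g)|\le\hat e\le\varepsilon\}$ has $P_g(A)\ge0.8$. It has $P_f(A)\le0.1$ whenever $f\in\mathcal F_L$ and $|H(p_f)-H(p_g)|>2\varepsilon$.

If $\sigma>0$, compare $g$ with $(1-t)g$, where $t=c/(\sigma\sqrt n)$. By (2) and Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Their entropies differ by $\int_{1-t}^1s\operatorname{Var}_{p_{sg}}(g)\,ds\gtrsim t\sigma^2$. Hence $\varepsilon\gtrsim\sigma/\sqrt n$.

Choose $\tau=C\sigma/\sqrt n$ so that, under every model density, the sample mean of $g$ is within $\tau$ of its expectation with probability at least $0.99$. Let $A'$ be the event that $A$ holds and this sample mean is within $\tau$ of $E_g[g]$.

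Let $\pi$ be a prior on $\mathcal F_{L-\ell}$ with $\mathcal E_N(\pi)\le2$, where $N=\lfloor Cn\rfloor$. Given $N$ samples from $p_u$, keep each with probability $e^{g(X)-L}$. With probability at least $0.99$ this yields $n$ samples from $p_{g+u}$. Accept $u=0$ if it does and $A'$ holds for these samples. This test has type I error at most $0.22$.

By Theorem 3.1(a), some $u\in\operatorname{supp}\pi$ must have $P_{g+u}(A')>0.1$. For this $u$,

$$|H(p_{g+u})-H(p_g)|\le2\varepsilon,\qquad |E_{g+u}[g]-E_g[g]|\le2\tau .$$

By (1), $D(p_{g+u}\|p_g)\le2\varepsilon+2\tau\lesssim\varepsilon$. Then (2) gives $\operatorname{Var}_\mu u\lesssim\varepsilon$. Taking the supremum over $\pi$ completes the proof. ∎

The theorem gives a root-$n$ criterion, and a single estimator can serve a whole working model.

**Corollary 3.3** *Fix $\Phi$ and $\mu$.*

*(a) We have $e_n(g)=O(n^{-1/2})$ for all $L$ and all $g\in\mathcal F_L$ if and only if $\rho_n(L)=O(n^{-1/2})$ for all $L$.*

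*(b) Let $\mathcal W\subseteq\mathcal F_L$ contain an $n^{-1/2}$-net in supremum norm of size at most $e^\kappa$, with $\kappa\ge1$. One estimator is valid on $\mathcal F_L$ and, at every $g\in\mathcal W$, reports $\hat e\le C(n^{-1/2}+\rho_{cn/\kappa}(2L))$ with probability at least $0.9$.*

*Proof.* Part (a) follows from the upper bound and from the lower bound at $g=0$.

For (b), let $\hat g$ maximize the likelihood over the net on half of the sample. The log-likelihood ratio of $g$ to its nearest net point has bounded mean and variance. It is thus at most some $C_0$ with probability at least $0.99$.

Apply Markov's inequality to the square root of the likelihood ratio and use (2). A net point $f$ has likelihood at least $e^{-C_0}$ times that of $g$ with probability at most $\exp(C_0/2-cn\operatorname{Var}_\mu(f-g))$. A union bound gives $D(p_g\|p_{\hat g})\lesssim\kappa/n$ with probability at least $0.98$.

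On the other half, use the estimator above with $\hat g$ in place of $g$ and $\ell=L$, giving the test only $\lfloor cn/\kappa\rfloor$ observations. Validity holds conditionally on $\hat g$. When the divergence bound holds, the laws of those observations under $g$ and $\hat g$ are within $0.01$ in total variation. The test therefore accepts with probability at least $0.9$. ∎

#### 3.2.2. Greedy block estimator

Let $\gamma_i$ be independent standard Gaussian variables. The Gaussian complexity of a dictionary $\Psi$ is

$$G_m(\Psi)=\sup_{x_1,\dots,x_m}\Big(E\sup_{\psi\in\Psi}\Big|\frac1m\sum_i\gamma_i\psi(x_i)\Big|^2\Big)^{1/2}.$$

For $x=(x_1,\dots,x_m)$, let $\|f\|_x$ be the infimum of $\|\lambda\|_1$ over combinations $\sum_j\lambda_j\psi_j$ that agree with $f$ on $x$. The *type 2 constant* $T_m(\Psi)$ is the least $T$ such that

$$E\Big\|\sum_i\gamma_if_i\Big\|_x^2\le T^2\sum_i\|f_i\|_x^2$$

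for all $x$ and all finite families $f_i$ in the span of $\Psi$.

We call $\Phi=\bigcup_\theta\Phi_\theta$ a *block dictionary* if the following hold.

- **(B1)** $\sup_\theta T_m(\Phi_\theta)=\tilde O(1)$.
- **(B2)** For every $n$ and every probability measure $\nu$, there are $M$ blocks whose union is a $1/n$-net of $\Phi$ in $L^2(\nu)$, with $\log M=\tilde O(1)$ uniformly in $\nu$.

A family $\{\phi_\theta\}$ as in [1], if Lipschitz in a bounded finite-dimensional parameter, is a block dictionary with one feature per block. The definition also allows each block to be infinite-dimensional.

**Theorem 3.4** *Fix $L>0$ and consider the statements*

*(i) $\sup_\mu R_n=\tilde O(n^{-1/2})$;*

*(ii) $\sup_\mu\rho_n(L)=\tilde O(n^{-1/2})$;*

*(iii) $G_m(\Phi)=\tilde O(m^{-1/4})$.*

*For every dictionary, (i) implies (ii) and (ii) implies (iii). For block dictionaries the three are equivalent.*

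The estimator attaining (i) selects up to $\tilde O(n)$ features. These are too many to fit accurately, but their contribution to the divergence can still be estimated.

A class *$a$-shatters* $x_1,\dots,x_v$ if there are levels $s_i$ such that, for every sign vector $\epsilon$, some member $f$ satisfies $\epsilon_i(f(x_i)-s_i)\ge a$ for all $i$. Let $\operatorname{fat}(a)$ be the largest such $v$. For a class bounded by $\max(1,2L)$ and $0<a\le1$, we use the following bounds on covering numbers at radius $a$, from [15] and [16] respectively:

$$\log\mathcal N(a,L^2(\nu))\le C\operatorname{fat}(ca)\log(2/a), \tag{5}$$

$$\log\mathcal N(a,\ell_\infty\text{ on }N\text{ points})\le C(1+\operatorname{fat}(ca))\log^2(2N/a). \tag{6}$$

The proof needs three lemmas. The first gives a pilot estimate by a multiscale version of Yatracos's minimum distance method [17].

**Lemma 3.5** *Under (iii), there is an estimate $\hat f\in\mathcal F_L$ such that $\int|\log(p_f/p_{\hat f})|^3d\mu=\tilde O(n^{-1/2})$ with probability at least $0.99$, uniformly in $f\in\mathcal F_L$.*

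*Proof.* Let $\mathcal L=\{\log p_f:f\in\mathcal F_L\}\subseteq\mathcal F_L+[-L,L]$. If $\mathcal L$ $a$-shatters $v$ points, then $a\lesssim G_v(\Phi)+v^{-1/2}$. Thus $\operatorname{fat}(a)=\tilde O(a^{-4})$.

Fix a dyadic $a\in[n^{-1/6},1]$. Suppose $M$ members of $\mathcal L$ pairwise differ by more than $a$ on sets of measure greater than $1/n$. With positive probability, $\lceil2n\log M\rceil$ random points separate all pairs by more than $a$. Then (6) forces $\log M=\tilde O(a^{-4})$. A maximal such family $\mathcal C_a$ approximates every member of $\mathcal L$ within $a$, outside a set of measure at most $1/n$.

Consider the sets $A=\{l_1-l_2>3a\}$ with $l_1,l_2\in\mathcal C_a$, and let $\hat P$ be the empirical measure. By Bernstein's inequality, with probability at least $0.99$, all these sets at all scales satisfy

$$|\hat P(A)-P_f(A)|\le C\big(\sqrt{\mu(A)t_a/n}+t_a/n\big),\qquad t_a=\tilde O(a^{-4}),\ t_a\ge1. \tag{7}$$

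Choose any $\hat f\in\mathcal F_L$ that satisfies (7) in place of $f$, or $\hat f=0$ if none does.

Put $u=\log(p_f/p_{\hat f})$, and let $l_1,l_2\in\mathcal C_a$ approximate $\log p_f$ and $\log p_{\hat f}$. Outside a set of measure $2/n$, we have $\{u>5a\}\subseteq A\subseteq\{u>a\}$. Hence $P_f(A)-P_{\hat f}(A)\ge ca\mu(A)-C/n$. With (7), this gives $\mu(A)\lesssim t_a/(a^2n)$.

The same argument applies to $-u$, so $\mu(|u|>5a)=\tilde O(a^{-6}/n)$. Since $|u|\le4L$, summing over scales gives

$$\int|u|^3d\mu\lesssim n^{-1/2}+\sum_a\tilde O(a^{-3}/n)=\tilde O(n^{-1/2}).\qquad∎$$

The second lemma approximates one block by a subspace. Links between type 2 and widths are classical [18], and the selection rule is the weak greedy algorithm of [19].

**Lemma 3.6** *Let a dictionary $\Psi$ be totally bounded in $L^2(\nu)$. For every $m$, there is a subspace of dimension at most $2m$ that is within $4T_m(\Psi)G_m(\Psi)$ of every $\psi\in\Psi$.*

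*Proof.* Abbreviate $T=T_m(\Psi)$ and $G=G_m(\Psi)$. We may assume $TG>0$. Take a finite net $\psi_1,\dots,\psi_r$ of $\Psi$ and any probability weights $\pi_i$. Put $v(x)=(\sqrt{\pi_i}\,\psi_i(x))_i\in\mathbb R^r$.

Let $\delta_j$ be the supremum over $x$ of the distance from $v(x)$ to the span of $v(x_1),\dots,v(x_j)$. Choose $x_{j+1}$ to attain at least $\delta_j/2$. We claim that $\delta_m\le2TG$.

Assume $\delta_m>0$, and let $z_1,\dots,z_m$ be the Gram–Schmidt vectors. For a standard Gaussian $\gamma\in\mathbb R^r$, put $W(x)=\langle\gamma,v(x)\rangle$ and $\gamma_j'=\langle\gamma,z_j\rangle$. The $\gamma_j'$ are independent standard Gaussians, and $E\|W\|_x^2\le T^2$. Therefore

$$\frac{m\delta_m}2\le\sum_j\langle z_j,v(x_j)\rangle=E\sum_j\gamma_j'W(x_j)\le E\Big[\|W\|_x\sup_\psi\Big|\sum_j\gamma'_j\psi(x_j)\Big|\Big]\le mTG .$$

The span $V$ of the functions $\langle z_j,v(\cdot)\rangle$ thus satisfies $\sum_i\pi_i\operatorname{dist}^2(\psi_i,V)\le4T^2G^2$.

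This holds for all weights. By the minimax theorem, some convex combination $S$ of orthogonal projections of rank at most $m$ has $\langle\psi_i,(I-S)\psi_i\rangle\le5T^2G^2$ for every $i$. The eigenvectors of $S$ with eigenvalue at least $1/2$ span at most $2m$ dimensions. Each $\psi_i$ is within $\sqrt{10}\,TG$ of that span. A sufficiently fine net gives the lemma. ∎

The third lemma compares exponentially many subspaces without assuming that their elements are bounded. It uses medians of means, as in [20].

**Lemma 3.7** *Let $p,q$ be model densities and $h=p/q-1$. Consider at most $e^t$ orthogonal projections $P$ in $L^2(q\,d\mu)$, each of rank at most $m$ and with range orthogonal to the constants. Let $0<\alpha<1/3$ and $t\ge\log(1/\alpha)$.*

*From $N\ge Ct$ samples of $p$ one can compute scores $\Gamma(P)$ such that, for any fixed $P^*$ in the family, with probability at least $1-3\alpha$,*

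$$\Gamma(P)\le2\|Ph\|^2+\eta\ \text{ for all }P,\qquad \Gamma(P^*)\ge\tfrac12\|P^*h\|^2-\eta,$$

*where $\eta=C\alpha^{-2}(t+\sqrt{mt})/N$.*

*Proof.* For each $P$, let $\psi(x)$ be the vector formed by an orthonormal basis of its range. Then $\beta=E_p\psi$ has norm $\|Ph\|$, and the covariance of $\psi$ is at most $BI$ with $B=e^{4L}$.

Put $r=\lceil t\rceil$. Split each half of the sample into $2r$ groups of size $b=\lfloor N/4r\rfloor$, and set $\tau=16\sqrt{B/b}$. For a fixed vector $w$, a group mean of $\langle w,\psi\rangle$ errs by more than $\tau|w|$ with probability at most $2^{-8}$. At least $r$ of $2r$ groups do so with probability at most $2^{-6r}$.

Write the group means of $\psi$ in the first half as $\beta+\xi_j$. For each set $I$ of $r$ such groups, let $w_I$ be their average. Let $y_I$ be the median of the group means of $\langle w_I,\psi\rangle$ in the second half. Define

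$$\Gamma(P)=\min_I\,(y_I-\tau|w_I|).$$

Since $e^t2^{2r}2^{-6r}\le\alpha$, each of the following events has probability at least $1-\alpha$:

- For all $P$ and $I$, we have $|y_I-\langle w_I,\beta\rangle|\le\tau|w_I|$.
- For all $P$, at least $r$ groups have $|\langle\xi_j,\beta\rangle|\le\tau|\beta|$.

Taking $I$ to consist of such groups gives $\Gamma(P)\le|\beta|^2+\tau|\beta|$, which proves the upper bound.

For $P^*$, put $A_1=r^{-1}\sum_j|\langle\xi_j,\beta\rangle|$ and $A_2=r^{-1}\sup_{|v|=1}\sum_j|\langle\xi_j,v\rangle|$. On the first event,

$$\Gamma(P^*)\ge|\beta|^2-2\tau|\beta|-(A_1+2\tau A_2).$$

We have $EA_1\le\tau|\beta|$. Symmetrization and the contraction inequality, with independent signs $\epsilon_j$, give

$$EA_2\le\tau+Cr^{-1}E\Big|\sum_j\epsilon_j\xi_j\Big|\le\tau+C\sqrt{m/N}.$$

Apply Markov's inequality to $A_1+2\tau A_2$ at level $\alpha$, and use $\tau^2\lesssim t/N$. ∎

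*Proof of Theorem 3.4.* The implication (i) ⇒ (ii) is Theorem 3.2 at $g=0$.

**(ii) ⇒ (iii).** Suppose $\mathcal F_L$ $a$-shatters $2k$ points. By symmetry and convexity, its restriction to these points contains $[-a,a]^{2k}$. Let $\mu$ be uniform on the points and group them in pairs. Let $f$ take the values $(\epsilon_ja,-\epsilon_ja)$ on pair $j$, with independent random signs. Then $\operatorname{Var}_\mu f=a^2$ and

$$\mathcal E_n=E\Big(1+\frac{\tanh^2a}k\sum_j\epsilon_j\epsilon'_j\Big)^n\le\exp\frac{n^2a^4}{2k}.$$

By (ii), some $n=\tilde O(a^{-4})$ has $\sup_\mu\rho_n(L)<a^2$. For this $n$ we must have $\mathcal E_n>2$, so $k\le n^2a^4=\tilde O(a^{-4})$.

Now (5), Dudley's entropy integral and Gaussian concentration give $G_m\lesssim a+\tilde O(a^{-1}m^{-1/2})$. Take $a=m^{-1/4}$.

**(iii) ⇒ (i) for block dictionaries.** Take $n$ large and divide the sample into three parts.

*Step 1: reduction to a squared norm.* Apply Lemma 3.5 to the first part and condition on its success. Put $p=p_f$, $q=p_{\hat f}$, $u=\log(p/q)$ and $h=e^u-1$. All norms below are in $L^2(q\,d\mu)$. Taylor's formula gives

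$$\big|D(p\|q)-\tfrac12\|h\|^2\big|+\|h-u\|^2\lesssim\int|u|^3d\mu=\tilde O(n^{-1/2}). \tag{8}$$

*Step 2: a good subspace exists.* Take the $M$ blocks given by (B2). They are totally bounded by (iii) and (5). Consider the $J=O(\log n)$ levels $k=1,2,4,\ldots\le n$.

Apply Lemma 3.6 to each block at each level, and take differences of successive projections. This gives subspaces $E_{j,k}$ of dimension at most $3k$ such that every $\phi$ in block $j$ satisfies

$$\Big\|\phi-\sum_k\phi_k\Big\|=\tilde O(n^{-1/4}),\qquad \phi_k\in E_{j,k},\qquad \|\phi_k\|=\tilde O(k^{-1/4}).$$

Up to a constant, $u$ belongs to $\mathcal F_{2L}$. Replace its features by members of the $M$ blocks, at a cost of $2L/n$, and decompose them as above.

At level $k$, sample $s_k=\lceil\sqrt{n/k}\rceil$ terms with probabilities proportional to their absolute coefficients. This is Maurey's argument (see [21]). The rescaled average approximates the level-$k$ sum with mean squared error $\tilde O(k^{-1/2}/s_k)=\tilde O(n^{-1/2})$.

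Hence we can choose $s_k$ of the spaces $E_{j,k}$ at each level so that their sum $V^*$, together with the constants, satisfies

$$\operatorname{dist}^2(h,V^*)\le\zeta=\tilde O(n^{-1/2}).$$

Here we used (8) to pass from $u$ to $h$.

*Step 3: greedy selection.* Start with $V$ equal to the constants. A *candidate of level $k$* is formed as follows. Choose $s_{k'}$ spaces at every level $k'\ge k$. Let $V'$ be the sum of $V$ and the chosen spaces of levels above $k$, and let $V''$ include level $k$ as well. The candidate is the orthogonal projection onto $V''\ominus V'$.

Candidates of level $k$ have rank at most $m_k=3ks_k$. Their number is at most $e^{t_k}$ with $t_k=\tilde O(\sqrt{n/k})$. Thus $m_kt_k=\tilde O(n)$ and $t_k=\tilde O(\sqrt n)$.

Run $\lceil4J\log n\rceil$ rounds, each on a fresh, equal share of the second part of the sample. In each round, score the candidates of every level by Lemma 3.7, and add the range of the highest-scoring one to $V$. Choose $\alpha^{-1}=\tilde O(1)$ so that the total failure probability is at most $0.01$. A common value $\eta=\tilde O(n^{-1/2})$ serves for all levels.

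Let $\Delta=\operatorname{dist}^2(h,V)$ at the start of a round. The ranges of the $J$ candidates arising from $V^*$ decompose $(V+V^*)\ominus V$ orthogonally. One of these candidates, $P^*$, therefore has $\|P^*h\|^2\ge(\Delta-\zeta)/J$. By Lemma 3.7, the selected $P$ has $\|Ph\|^2\ge\frac14\|P^*h\|^2-\eta$. The new value of $\Delta$ is at most

$$\Big(1-\frac1{4J}\Big)\Delta+\frac{\zeta}{4J}+\eta .$$

After the last round, $\operatorname{dist}^2(h,V)=\tilde O(n^{-1/2})$ and $\dim V=\tilde O(n)$.

*Step 4: correction.* Let $(\psi_l)$ be an orthonormal basis of the part of $V$ orthogonal to the constants. Using the $N$ samples of the third part, set

$$\hat H_2=Z(\hat f)-\frac1N\sum_i\hat f(X_i)-\frac1{2N(N-1)}\sum_{i\ne j}\sum_l\psi_l(X_i)\psi_l(X_j).$$

The last term is a projection $U$-statistic, as in [7]. Its mean is $\frac12(\|h\|^2-\operatorname{dist}^2(h,V))$. Since $p/q$ is bounded, its variance is at most $C(\|h\|^2/N+\dim V/N^2)=\tilde O(1/n)$. By (1), (8) and Chebyshev's inequality, $|\hat H_2-H(p)|=\tilde O(n^{-1/2})$ with overall probability at least $0.9$. ∎

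## 4. EXAMPLES

### 4.1. Ridge features

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and fix $1\le k\le d$ and $0<s\le1$. Let $\Phi$ consist of all functions $\psi(Ax)$, where $A\in\mathbb R^{k\times d}$ has norm at most one, $|\psi|\le1$, and $|\psi(y)-\psi(y')|\le|y-y'|^s$.

Take one block for each $A$. A net of matrices gives (B2). By the Hölder extension theorem, the norm $\|\cdot\|_x$ of a block is a maximum of $O(m^2)$ linear functionals. Hence $T_m=O(\sqrt{\log 2m})$, which gives (B1).

Dudley's integral bounds the complexity of each block by $\tilde O(m^{-\min(1/2,\,s/k)})$. By (B2) and Gaussian concentration, taking the union adds $\tilde O(m^{-1/2})$. A grid in a $k$-dimensional subspace shows that $G_m$ is at least a constant times $m^{-s/k}$.

Statement (i) therefore holds **if and only if $s\ge k/4$**, for every fixed $d$. The requirement $G_m=\tilde O(m^{-1/2})$ would need $s\ge k/2$.

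### 4.2. Infinitely many mean constraints

Fix $2\le r<\infty$. Let $\mathcal X$ be the unit ball of $\ell_{r/(r-1)}$, and let $\Phi=\{\langle w,\cdot\rangle:\|w\|_r\le1\}$. This is a single block, because type 2 passes from $\ell_r$ to its quotients. Its complexity has order $m^{-1/r}$, by the type inequality in $\ell_{r/(r-1)}$ and by evaluation at basis vectors. Statement (i) holds **if and only if $r\le4$**.

### 4.3. Complexity alone does not suffice

Let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\Phi=\{x_i/\log^{1/3}(i+2):i\ge1\}$. Grouping the indices by the dyadic size of $\log(i+2)$ gives $G_m=O(m^{-1/3})$, so (iii) holds.

Put $M=\lceil\exp(n^{3/5})\rceil$ and $a=\log^{-1/3}(M+2)$. Use the standard sparse prior [10], uniform on $\{ax_i:i\le M\}\subseteq\mathcal F_1$. Then $\mathcal E_n\le1+e^{na^2}/M\le2$, so $\rho_n(1)\ge a^2\gtrsim n^{-2/5}$. For $L=1$, even the local error at the uniform density is at least of order $n^{-2/5}$. The block assumption in Theorem 3.4 therefore cannot be dropped.

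## 5. CONCLUSION

For every bounded dictionary, a second-moment condition on the partition function decides whether valid root-$n$ error bars exist at each density of the model. For block dictionaries, a single estimator attains the root-$n$ rate under every reference measure exactly when the Gaussian complexity is at most of order $n^{-1/4}$, up to logarithms on both sides.

We have not shown that (ii) implies (i) outside the block class, and our constants can depend exponentially on $L$. Open problems include: i) the worst-case criterion for arbitrary dictionaries, ii) removal of the logarithms, and iii) efficient implementation.
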